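# Energy-Neutral Source-Channel Coding with Unknown Statistics: A Kraft Inequality for Battery and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castiglione and Matz showed that an energy-harvesting sensor with memory size $A$ and battery size $B$ has a distortion gap of order $A^{-2}+B^{-2}$, up to logarithms, under a stationary policy tuned to the exact statistics. We determine how far this tuning can be dispensed with. Our policies see only the current source and channel states and the two buffer levels, read at a fixed resolution. We assume a finite Markov environment with positive transition probabilities, and nondegenerate curvature and noise.

The gaps that one such policy, possibly randomized, can attain simultaneously over a compact class of statistics are characterized up to constant factors by a Kraft-type inequality. Accuracy $W^{-2}$ near one pair of Lagrange multipliers uses up area $W^2$ out of a total of $AB$. If only the harvest is unknown and its mean ranges over an interval, the minimax gap is $\Theta(A^{-2}+B^{-2}+(AB)^{-2/3})$. If the multipliers range over a set with nonempty interior, the exponent $2/3$ becomes $1/2$. Deterministic policies attain both orders. For $A=B$ the first order is $B^{-4/3}$, whereas every drift-plus-penalty rule whose energy price is a monotone function of the battery level has worst-case gap $\Omega(1/B)$.

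## I. Introduction

An energy-harvesting sensor must divide a fluctuating energy supply between compression and transmission. Its battery and its data buffer smooth the fluctuations, and their sizes limit how closely it can approach the distortion attainable with unlimited storage.

Castiglione and Matz [1] bounded this gap below by $\Omega(A^{-2}+B^{-2})$ and above by $O(A^{-2}\ln^2A+B^{-2}\ln^2B)$. Their analysis builds on Tse [2], and related laws appear in [3], [4]. Qu and Varma [5] recently removed the corresponding logarithm for a single birth-death queue. The policy of [1] is a lookup table indexed by the current state, but its entries are computed from the exact statistics.

Lyapunov, or drift-plus-penalty, policies [6], [7] also use only the current state, and they need no statistics. Their guaranteed gap is only inversely proportional to the buffer size. As [1] remarks, the optimality of that guarantee is not addressed in [6]. Better trade-offs without statistics are known in related models when the controller keeps additional variables, such as auxiliary queues [8] or learned multipliers [9].

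In this paper we ask what the lookup table alone can achieve when the statistics are unknown. We assume a finite reading resolution, a finite Markov environment with positive transition probabilities, and the nondegeneracy conditions of Section II. Under these assumptions we prove the following.

- **A complete characterization.** We identify, up to constant factors, which functions from statistics to gaps a single randomized stationary policy can guarantee (Propositions 1 and 3).
- **The minimax gap.** We determine its order for every uncertainty class and all $A,B$, and attain it deterministically (Proposition 4).
- **The status of the Lyapunov rate.** For $A=B$, the order $1/B$ cannot be improved if both multipliers are uncertain. If only the harvest is uncertain, the optimum is $B^{-4/3}$, and rules with a monotone energy price miss it (Proposition 2 and Corollary 1).

The gain arises because either buffer can record what has been learned about the other. Our policy uses the position of the pair of buffer levels as the state of a sequential testing procedure.

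Several tools are borrowed. The converse uses a discrete analogue of the Aleksandrov–Krylov occupation estimate [10], which we derive from tropical interpolation [11]. The construction uses an inverse-distance restoring drift as in [5], Lyapunov functions of Lamperti type [12], and shelf packing [13]. Rare randomized exits come from the finite-memory tests of Hellman and Cover [14]. The effect of controller memory on queue stability is studied in [15].

## II. System Model

We use the model of [1], written with the source rate rather than the distortion as the decision variable.

*Environment.* The observation state, channel state and harvested energy form a stationary Markov chain $\omega_k=(Q_k,H_k,E_{\mathrm h,k})$ on a finite set $\mathcal E$. We write $\omega=(q,h,e)$, with $e\ge0$. The transition matrix $P$ is known only to lie in a class $\mathcal P$.

*Source encoder and transmitter.* An action $a=(r,s,t)$ produces $r$ bits using compression energy $s$, and spends energy $t$ on transmission. The action set is
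$$\mathcal A=\{(r,s,t):0\le r\le r_{\max},\ s,t\ge0,\ s+t\le e_{\max}\},$$
where $r_{\max}\ge1$ and $e_{\max}$ exceeds every harvest value. The distortion is a continuous function $d^{(q)}(r,s)\in[0,D_{\max}]$, corresponding to the inverse of the rate-distortion-energy function of [1]. The channel carries $g^{(h)}(t)\ge0$ bits, where $g^{(h)}$ is Lipschitz, $g^{(h)}(0)=0$ and $g^{(h)}(e_{\max})>0$.

*Data and energy buffers.* The sizes are $A,B\ge1$, and $L=\min\{A,B\}$. The levels $Z_k=(X_k,E_k)$ start from an arbitrary point and obey
$$X_{k+1}=[X_k-g^{(H_k)}(t_k)]^++r_k,\qquad E_{k+1}=\min\{B,\,E_k-s_k-t_k+E_{\mathrm h,k}\}.$$
An action is feasible if $s_k+t_k\le E_k$ and $X_{k+1}\le A$. It then yields $D_k=d^{(Q_k)}(r_k,s_k)$. An infeasible request causes an *outage*: $D_k=D_{\max}$, and a feasible action, chosen by any causal rule, is executed instead.

*Prices.* For a pair of prices $\nu=(\lambda,\mu)$, define the buffer increment and the Lagrangian by
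$$\xi(a,\omega)=\big(r-g^{(h)}(t),\ e-s-t\big),\qquad \ell_\nu(a,\omega)=d^{(q)}(r,s)+\lambda\xi_1(a,\omega)-\mu\xi_2(a,\omega).$$

The letters $c,C$ denote positive constants that depend only on the model and the class $\mathcal P$. They never depend on $A$, $B$, the particular $P$, or the policy. We write $x\asymp y$ if $cy\le x\le Cy$.

*Standing assumptions.* There are a compact set $\Lambda\subset(0,\infty)^2$, a map $P\mapsto\nu(P)$ of $\mathcal P$ onto $\Lambda$, and $u_0>0$ such that the following hold for all $\nu\in\Lambda$ and $\omega\in\mathcal E$.

- **(A1)** $\mathcal P$ is compact, and its matrices have positive entries.
- **(A2)** There is $a_\nu(\omega)=(r_\nu,s_\nu,t_\nu)\in\mathcal A$ with $\ell_\nu(a,\omega)-\ell_\nu(a_\nu(\omega),\omega)\ge c|a-a_\nu(\omega)|^2$ for all $a\in\mathcal A$.
- **(A3)** The numbers $r_\nu$, $s_\nu$, $r_{\max}-r_\nu$ and $e_{\max}-s_\nu-t_\nu$ are at least $2u_0$. Within distance $u_0$ of $(r_\nu,s_\nu)$, the function $d^{(q)}$ has a $C$-Lipschitz gradient.
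- **(A4)** Put $\xi_\nu(\omega)=\xi(a_\nu(\omega),\omega)$ and define the drift $\delta_P(\nu)=\mathbb E_P[\xi_\nu(\omega_k)]$. Then $\delta_P(\nu(P))=0$ for all $P\in\mathcal P$.
- **(A5)** The points $\xi_\nu(\omega)$, $\omega\in\mathcal E$, do not lie on one line.

Thus $\nu(P)$ is the pair of multipliers of the rate and energy constraints, and (A5) says that the buffers fluctuate in every direction. The minimizer $a_\nu(\omega)$ depends only on $(q,h)$. Section IV gives an explicit instance.

## III. Problem Statement and Main Results

### A. Problem Statement

Let $\bar D^*(P)$ be the mean distortion of the actions $a_{\nu(P)}(\omega_k)$. By weak duality, no assignment of actions that meets the average rate and energy constraints does better. This is the infinite-buffer benchmark of [1]. The gap of a policy $\pi$ is
$$G^\pi(P)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E^\pi_P[D_k]-\bar D^*(P).$$

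**Definition 1.** A *stationary policy* draws its request, independently in each slot, from a distribution that depends only on the reading
$$S_k=(\lfloor X_k\rfloor,\lfloor E_k\rfloor,Q_k,H_k).$$
It may depend on $A$, $B$ and $\mathcal P$, but not on $P$. It is *deterministic* if all these distributions are point masses.

For known $P$ and even $A,B$, the lookup table of [1] has this form. The finite resolution rules out storing unlimited information in the low-order digits of a real-valued level.

**Definition 2.** An *admissible list* is a finite nonempty family of pairs $(\nu_i,W_i)\in\Lambda\times(0,L]$ such that
$$\sum_iW_i^2\le AB.\tag{1}$$
Its *profile* is
$$\Gamma(\nu)=\min_i\big(W_i^{-2}+|\nu-\nu_i|^2\big).$$

One may picture entry $i$ as a $W_i\times W_i$ square of buffer states reserved for the prices $\nu_i$. Condition (1) plays the role of the Kraft inequality. All results below assume (A1)–(A5), and the propositions are proved in the Appendix.

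### B. Lower bounds on the achievable distortion

**Proposition 1.** *For every stationary policy $\pi$ there is an admissible list whose profile satisfies*
$$G^\pi(P)\ge c\,\Gamma(\nu(P))\qquad\text{for all }P\in\mathcal P.$$

The proof shows that a gap of $\varepsilon^2$ forces the state to spread over at least $c\varepsilon^{-2}$ table entries, however they are arranged. Those entries must hold nearly optimal actions, so well-separated prices cannot share them.

Drift-plus-penalty rules minimize the Lagrangian with an energy price that is affine in the battery level. They obey a further bound, even with exact readings.

**Proposition 2.** *Suppose the values $\mu(P)$ cover a nondegenerate interval. Let $\pi$ request in each slot a minimizer of $\ell_{(\lambda_k,\mu_k)}(\cdot,\omega_k)$ over $\mathcal A$. Suppose $\lambda_k$ is chosen causally and $\mu_k$ is a fixed monotone function of $E_k$. Then, for every $A$,*
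$$\sup_PG^\pi(P)\ge c/B.$$

### C. Distortion achievable with finite buffer size

Inequality (1) is the only obstruction for stationary policies.

**Proposition 3.** *For every admissible list there is a randomized stationary policy $\pi$ that never causes an outage and satisfies*
$$G^\pi(P)\le C\,\Gamma(\nu(P))\qquad\text{for all }P\in\mathcal P.$$

The policy divides the rectangle of buffer states into blocks, each assigned a candidate pair of prices, and steers the state through them in a cycle. In each block it first freezes the data buffer and uses the motion of the battery to test the candidate. If the tests are passed, the state enters a square in which the sensor operates at those prices. Correct candidates hold the state long enough to pay for all the testing and steering.

For the worst case, randomization is unnecessary. Let $N(\varepsilon)$ be the least number of discs of radius $\varepsilon$, centred in $\Lambda$, that cover $\Lambda$. Put
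$$\varepsilon_*=\inf\{\varepsilon>0:N(\varepsilon)\le AB\varepsilon^2\}.$$

**Proposition 4.** *Over stationary policies,*
$$G^*(A,B):=\inf_\pi\sup_{P\in\mathcal P}G^\pi(P)\asymp A^{-2}+B^{-2}+\varepsilon_*^2.$$
*A deterministic stationary policy without outages attains this order.*

## IV. Scaling Results

**Corollary 1.**

*(a) If $P$ is known, then $G^*\asymp A^{-2}+B^{-2}$.*

*(b) Suppose all $P\in\mathcal P$ give $(Q_k,H_k)$ the same stationary law, and the mean harvests form a nondegenerate interval. Then*
$$G^*\asymp A^{-2}+B^{-2}+(AB)^{-2/3},$$
*while every rule in Proposition 2 has worst-case gap at least $c/B$.*

*(c) If $\Lambda$ has nonempty interior, then*
$$G^*\asymp A^{-2}+B^{-2}+(AB)^{-1/2}.$$

*Proof.* If $N(\varepsilon)\asymp\varepsilon^{-p}$ for $\varepsilon\le1$, then $\varepsilon_*^2\asymp(AB)^{-2/(2+p)}$. This gives (a) and (c).

In (b), let $\bar e_P$ be the mean harvest. Then $\delta_P(\nu(P'))=(0,\bar e_P-\bar e_{P'})$. By Lemma 1 of the Appendix, $\nu(P)$ is a bi-Lipschitz function of $\bar e_P$, so $p=1$. Averaging inequality (2) of that lemma also gives $|\mu(P)-\mu(P')|\ge c|\nu(P)-\nu(P')|$. Hence $\mu(P)$ covers an interval, and Proposition 2 applies. ∎

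Part (a) removes the logarithms of [1] under our assumptions. Parts (b) and (c) show that data memory can replace statistical knowledge. A gap $O(B^{-2})$ is attainable exactly when $A=\Omega(B^2)$ in case (b), and exactly when $A=\Omega(B^3)$ in case (c).

The profile characterization gives more than worst-case rates. Take $A=B=L$, merge three admissible lists, and halve their widths. One policy then has gap $O(L^{-2})$ at a nominal model, $O(L^{-4/3})$ whenever only the harvest deviates from it, and $O(L^{-1})$ throughout $\mathcal P$. We can also find the least possible sensitivity to a modelling error.

**Corollary 2.** *Let $A=B=L\ge3$, and let $\nu_0$ be an interior point of $\Lambda$. Some stationary policy satisfies*
$$G^\pi(P)\le C\Big(L^{-2}+\frac{\sqrt{\ln L}}{L}\,|\nu(P)-\nu_0|\Big)\qquad\text{for all }P.$$
*Conversely, fix $C_0>0$ and let $L$ be large. If a stationary policy satisfies $G^\pi(P)\le C_0L^{-2}+\kappa|\nu(P)-\nu_0|$ for all $P$, then $\kappa\ge c\sqrt{\ln L}/L$.*

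*Proof.* Put $\kappa_0=\sqrt{\ln L}/L$. For each $x=2^{j}$ between $1/L$ and $2\operatorname{diam}\Lambda$, cover $\{\nu\in\Lambda:|\nu-\nu_0|\le x\}$ by at most $C(1+x/\kappa_0)$ discs of radius $\sqrt{\kappa_0x}$ centred in $\Lambda$. Give each centre the width $c/\sqrt{\kappa_0x}$. The squared widths sum to at most
$$Cc^2\big(L/\kappa_0+\kappa_0^{-2}\ln L\big)\le L^2/2$$
for small $c$. Add the entry $(\nu_0,L/2)$ and apply Proposition 3.

For the converse, every admissible profile satisfies
$$\int_{\mathbb R^2}\Gamma^{-2}\le\sum_i\int_{\mathbb R^2}\big(W_i^{-2}+|\nu-\nu_i|^2\big)^{-2}d\nu\le C\sum_iW_i^2\le CL^2.$$
Let $\kappa'=\max\{\kappa,1/L\}$. Proposition 1 gives a profile with $\Gamma(\nu)\le C\kappa'|\nu-\nu_0|$ on the annulus $C_0/L\le|\nu-\nu_0|\le c$. Integrating over the annulus gives $\kappa'^{-2}\ln(cL/C_0)\le CL^2$, which proves the claim. Constants here may also depend on $\nu_0$. ∎

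*An explicit instance.* Take one observation state and
$$d(r,s)=e^{-r}+e^{-s},\qquad g^{(h)}(t)=\ln(1+ht),\quad h\in\{1,4\}.$$
Let the harvest take the values $3$ and $4$, and let $r_{\max}=2$ and $e_{\max}=5$. Channel and harvest are independent and i.i.d. Near $\nu=(1/4,1/8)$,
$$a_\nu=\big(\ln(1/\lambda),\ \ln(1/\mu),\ \lambda/\mu-1/h\big).$$
For $\nu$ in a small closed disc around this point, (A4) determines a channel probability and a harvest probability in $(0,1)$. All assumptions then hold, and we are in case (c). Fixing the channel probability at $1/2$ restricts $\nu$ to the arc $\mu=2\lambda^2$, which gives case (b).

## V. Concluding Remarks

Under (A1)–(A5) and finite reading resolution, the cost of unknown statistics for stationary policies is governed by the product of the two buffer sizes. The inverse-square law of [1] survives only if that product is large relative to the uncertainty in the prices.

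The results concern long-run averages and orders of magnitude. The constructed policies have large constants, and they deliberately spend energy while testing. One cycle has polynomial expected length in $L$ for Proposition 4, but may have exponential length for Proposition 3. We do not determine what is achievable with short transients.

## Appendix

### Preliminaries

**Lemma 1.** *For $\nu,\nu'\in\Lambda$, $\omega\in\mathcal E$ and $P\in\mathcal P$,*
$$|a_\nu(\omega)-a_{\nu'}(\omega)|\asymp|\nu-\nu'|\asymp|\delta_P(\nu)-\delta_P(\nu')|.$$
*Moreover, if $a$ minimizes $\ell_{\nu''}(\cdot,\omega)$ for some $\nu''\in\mathbb R^2$ and $|a-a_\nu(\omega)|<u_0$, then $|\nu''-\nu|\le C|a-a_\nu(\omega)|$.*

*Proof.* In the last statement, the constraints involving $r$ and $s$ are inactive at both minimizers. So $\nabla d^{(q)}$ equals $-\nu''$ at one and $-\nu$ at the other, and (A3) applies. Since $\Lambda$ is bounded, this also gives $|\nu-\nu'|\le C|a_\nu-a_{\nu'}|$ for all $\nu,\nu'\in\Lambda$.

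Adding (A2) for $\nu$ and for $\nu'$ gives
$$c|a_\nu-a_{\nu'}|^2\le(\lambda-\lambda')(\xi_{\nu',1}-\xi_{\nu,1})-(\mu-\mu')(\xi_{\nu',2}-\xi_{\nu,2}).\tag{2}$$
As $\xi$ is Lipschitz in $a$, both $a_\nu$ and $\delta_P(\nu)$ are Lipschitz in $\nu$. Averaging (2) under $P$ gives
$$c|\nu-\nu'|^2\le|\nu-\nu'|\,|\delta_P(\nu)-\delta_P(\nu')|,$$
which is the remaining inequality. ∎

*Loss per slot.* Fix $P$ and let $\nu=\nu(P)$. Define
$$R_k=D_k-\ell_\nu(a_\nu(\omega_k),\omega_k)+\lambda(X_{k+1}-X_k)-\mu(E_{k+1}-E_k).$$
By (A4) and telescoping, $G^\pi(P)=\limsup_TT^{-1}\sum_{k\le T}\mathbb E R_k$. If $a_k$ is the requested action, then
$$c\Big(|a_k-a_\nu(\omega_k)|^2+|Z_{k+1}-Z_k-\xi_\nu(\omega_k)|^2\Big)\le R_k\le C.\tag{3}$$

To see this, first suppose there is no outage. Then $Z_{k+1}-Z_k=\xi(a_k,\omega_k)+(U_k,-O_k)$, where the unused channel capacity $U_k$ and the energy overflow $O_k$ are bounded and nonnegative. Hence
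$$R_k=\ell_\nu(a_k,\omega_k)-\ell_\nu(a_\nu,\omega_k)+\lambda U_k+\mu O_k,$$
and (A2) gives (3). In an outage with executed transmit energy $\hat t$,
$$R_k\ge\ell_\nu((0,0,\hat t),\omega_k)-\ell_\nu(a_\nu,\omega_k)\ge cu_0^2.$$
This suffices because the squares in (3) are bounded.

Next suppose $a_k=a_{\nu'}(\omega_k)+(u,0)$, with $\nu'\in\Lambda$, $u\in\mathbb R^2$ and $|u|<u_0$. If there is no outage and $U_k=O_k=0$, then
$$R_k\le\ell_{\nu'}(a_k,\omega_k)-\ell_{\nu'}(a_{\nu'},\omega_k)+C|\nu-\nu'|\,|a_k-a_\nu|\le C\big(|u|^2+|\delta_P(\nu')|^2\big).\tag{4}$$
The first step uses the minimality of $a_{\nu'}$. The second uses (A3) and Lemma 1.

*Removing the Markov dependence.* Now let $\nu\in\Lambda$ be arbitrary and put $\delta=\delta_P(\nu)$. Let $\mathcal F_k$ be the history before $\omega_k$ is drawn, and write $\mathbb E_k$ for expectation given $\mathcal F_k$.

By (A1), the series $\chi=\sum_{j\ge1}P^j(\xi_\nu-\delta)$ converges uniformly in $(P,\nu)$. It satisfies $\chi=P(\xi_\nu-\delta+\chi)$. Define
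$$\eta_k=\xi_\nu(\omega_k)-\delta+\chi(\omega_k)-\chi(\omega_{k-1}),\qquad Y_k=Z_k+\chi(\omega_{k-1}).$$
Then
$$Y_{k+1}-Y_k=\eta_k+\delta+v_k,\qquad v_k:=Z_{k+1}-Z_k-\xi_\nu(\omega_k),\tag{5}$$
and, for every unit vector $\theta$,
$$|\eta_k|\le C,\qquad\mathbb E_k\eta_k=0,\qquad\mathbb E_k(\theta\cdot\eta_k)^2\ge c_0>0.\tag{6}$$

For the last inequality, suppose the variance vanished. By positivity of $P$, the function $\theta\cdot(\xi_\nu+\chi)$ would be constant on $\mathcal E$. The equation for $\chi$ would make $\theta\cdot\chi$ constant, and hence $\theta\cdot\xi_\nu$ too. This contradicts (A5). Continuity and compactness make the bound uniform.

### Proof of Proposition 1

The first two lemmas hold for every causal policy. For a set $F$ of buffer states, write
$$\operatorname{occ}(F)=\limsup_T\frac1T\sum_{k\le T}\Pr(Z_k\in F).$$

**Lemma 2.** *Let $\psi(z)=\max_{j\in\mathcal J}(j\cdot z+b_j)$, where $\mathcal J\subset\mathbb Z^2$ and $|j|\le J$ on $\mathcal J$. Call $z$ a corner if two different indices attain the maximum. If every point of $F$ is within distance $1$ of a corner, then*
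$$\operatorname{occ}(F)\le CJ\sqrt{G^\pi(P)}.$$

*Proof.* Use (5) with $\nu=\nu(P)$, so that $\delta=0$. For an integer $M$, let $\Sigma=\eta_k+\dots+\eta_{k+M-1}$. By convexity, $\mathbb E_k\psi(Y_k+\Sigma)\ge\psi(Y_k)$ in all cases.

Suppose $Z_k\in F$. There is a corner $z$ with $|Y_k-z|\le C'$. Let $j$ attain the maximum at $Y_k$, and let $j'\ne j$ attain it at $z$. Then $b_{j'}-b_j\ge-(j'-j)\cdot z$. With $\theta=(j'-j)/|j'-j|$, and since $|j'-j|\ge1$,
$$\psi(Y_k+\Sigma)\ge\psi(Y_k)+j\cdot\Sigma+\big[(j'-j)\cdot(Y_k+\Sigma-z)\big]^+\ge\psi(Y_k)+j\cdot\Sigma+[\theta\cdot\Sigma-C']^+.$$

By (6) and Azuma's inequality, $\theta\cdot\Sigma$ has conditional mean zero, second moment at least $c_0M$, and fourth moment at most $CM^2$. Hölder's inequality gives $\mathbb E_k|\theta\cdot\Sigma|\ge c\sqrt M$. So $\mathbb E_k[\theta\cdot\Sigma-C']^+\ge1$ for a large constant $M$.

Since $\psi$ is $J$-Lipschitz,
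$$\mathbb E\psi(Y_{k+M})-\mathbb E\psi(Y_k)\ge\Pr(Z_k\in F)-J\sum_{i=k}^{k+M-1}\mathbb E|v_i|.$$
Average over $k\le T$. The left side tends to zero because $Y_k$ is bounded. By (3) and Cauchy–Schwarz, the upper limit of the average of $\mathbb E|v_k|$ is at most $C\sqrt{G^\pi(P)}$. ∎

**Lemma 3.** *If $F$ is a union of $n$ unit squares of the integer grid, then $\operatorname{occ}(F)\le C\sqrt{nG^\pi(P)}$. If $F$ is a union of $n$ horizontal unit strips, or of $n$ vertical ones, then $\operatorname{occ}(F)\le Cn\sqrt{G^\pi(P)}$.*

*Proof.* For the strips $\{\lfloor z_2\rfloor=i\}$, apply Lemma 2 to $\psi(z)=\sum_i[z_2-i]^+$. Vertical strips are treated in the same way.

For squares with centres $z^1,\dots,z^n$, let $\mathcal J=\{0,\dots,\lfloor\sqrt n\rfloor\}^2$. Since $|\mathcal J|>n$, for each $x>0$ the linear system
$$\sum_{j\in\mathcal J}\alpha_je^{x\,j\cdot z^i}=0,\qquad i=1,\dots,n,$$
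has a solution with $\max_j|\alpha_j|=1$. Put $b_j=x^{-1}\ln|\alpha_j|\in[-\infty,0]$.

In a vanishing sum, the largest term in absolute value is at most $|\mathcal J|$ times the second largest. So for each $i$, the two largest values of $j\cdot z^i+b_j$ differ by at most $x^{-1}\ln|\mathcal J|$. Let $x\to\infty$ along a sequence on which all $b_j$ converge in $[-\infty,0]$, and discard the indices with limit $-\infty$. Every $z^i$ is a corner of the resulting $\psi$. Apply Lemma 2 with $J=\sqrt{2n}$. ∎

Now let $\pi$ be stationary and put $\varepsilon_P=\sqrt{G^\pi(P)}$. At most $L+1$ parallel strips cover all buffer states, so Lemma 3 gives
$$\varepsilon_P\ge c/L.\tag{7}$$

Let $\mathcal S_P$ be the set of readings at which the request lies within $C_1\varepsilon_P$ of $a_{\nu(P)}$ with probability greater than $1/2$. For a large constant $C_1$, (3) gives $\mathbb E[R_k\mid S_k]\ge2\varepsilon_P^2$ whenever $S_k\notin\mathcal S_P$. Such slots therefore have upper frequency at most $1/2$. The remaining slots have $Z_k$ in a union of at most $|\mathcal S_P|$ unit squares. Lemma 3 yields
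$$|\mathcal S_P|\ge c\,\varepsilon_P^{-2}.\tag{8}$$
If $\mathcal S_P$ and $\mathcal S_{P'}$ share a reading, some action is close to both minimizers at that reading. Lemma 1 then gives
$$|\nu(P)-\nu(P')|\le C(\varepsilon_P+\varepsilon_{P'}).\tag{9}$$

Choose $P_1,P_2,\dots$ greedily. At step $i$, call $P$ eligible if $\mathcal S_P$ is disjoint from $\mathcal S_{P_1},\dots,\mathcal S_{P_{i-1}}$. Pick an eligible $P_i$ for which $\varepsilon_{P_i}$ is at most twice the infimum over eligible matrices. There are at most $CAB$ readings, so by (8) the procedure stops and $\sum_i\varepsilon_{P_i}^{-2}\le CAB$. Together with (7), this shows that $\nu_i=\nu(P_i)$ and $W_i=c/\varepsilon_{P_i}$ form an admissible list for small $c$.

For any $P$, let $i$ be the first index for which $\mathcal S_P$ meets $\mathcal S_{P_i}$. Then $P$ was eligible at step $i$, so $\varepsilon_{P_i}\le2\varepsilon_P$. By (9),
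$$W_i^{-2}+|\nu(P)-\nu_i|^2\le C\varepsilon_P^2.\qquad∎$$

### Proof of Proposition 2

Let $\varepsilon^2=\sup_PG^\pi(P)$, which is positive by Lemma 3. We may assume that $\varepsilon$ is below a small constant.

By (3), under each $P$ the slots with $|a_k-a_{\nu(P)}(\omega_k)|\le C\varepsilon$ have lower frequency at least $1/2$. In these slots, Lemma 1 gives $|\mu_k-\mu(P)|\le C'\varepsilon$. By monotonicity, the battery levels at which this last inequality holds form an interval $I_P\subset[0,B]$.

By Lemma 3, $I_P$ meets at least $c/\varepsilon$ unit strips, so its length is at least $c'/\varepsilon$. Choose at least $c/\varepsilon$ matrices whose values $\mu(P)$ are more than $2C'\varepsilon$ apart. Their intervals are disjoint, so $B\ge c\varepsilon^{-2}$. ∎

### Construction for Propositions 3 and 4

Fix a multiple $w$ of $3$ such that $w/3$ exceeds $r_{\max}$, $e_{\max}$ and all values of $g^{(h)}$. Each level changes by less than $w/3$ per slot. The *tiles* are the squares $[iw,(i+1)w)\times[jw,(j+1)w)$, with $X$ horizontal and $E$ vertical. The reading determines the tile and the third of it in which $E_k$ lies.

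A tile is *inner* if it lies in $[w,A-w]\times[w,B-w]$. On inner tiles every action is feasible and $U_k=O_k=0$.

We use four components, placed on inner tiles. Their estimates hold conditionally on the history at the time of entry, uniformly in $P$. Throughout, $m\ge m_0$, where $m_0$ is a large constant power of two.

*Conveyors.* Define the moves
$$\text{up}=(0,0,0),\quad\text{down}=(0,e_{\max},0),\quad\text{right}=(1,0,0),\quad\text{left}=(0,0,e_{\max}).$$
A tile pointing up or down always uses that move. A tile pointing sideways uses "up" in its lowest third, "down" in its highest third, and the sideways move in its middle third.

The middle third cannot be jumped over. Each move advances by at least a constant in its direction with conditional probability at least a constant. For "up" this follows from (A1), since some harvest value is positive by (A3) and (A4). Hence the state leaves a conveyor after $O(1)$ expected slots, and only into the tile at which it points.

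*Gates.* A gate with parameter $\rho\in(0,1]$ is a right-pointing conveyor, modified in its rightmost unit strip. There it uses "right" with probability $\rho$ and "up" otherwise.

Right moves have length one, so the strip cannot be skipped. The state spends at least one slot there, and $O(1)$ slots in expectation. With probability between $\rho$ and $C\rho$ it moves to the right or upper-right neighbour. Otherwise it moves to the upper neighbour.

*Test columns.* Let $\alpha=u_0/w$. A test column with prices $\nu$ and sign $\sigma=\pm1$ is a vertical stack of $2m+1$ tiles with the action
$$\big(0,\ s_\nu+t_\nu-\sigma\alpha\,\xi_{\nu,1}(\omega_k),\ 0\big).$$
This action depends only on $(Q_k,H_k)$ and lies in $\mathcal A$ by (A3). It freezes $X_k$ and changes $E_k$ by $\xi_{\nu,2}+\sigma\alpha\xi_{\nu,1}$. With $\delta=\delta_P(\nu)$, the drift of the battery is $\delta^\sigma=\delta_2+\sigma\alpha\delta_1$. In particular,
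$$\max_\sigma|\delta^\sigma|\ge\alpha|\delta|.\tag{10}$$

**Lemma 4.** *From any start, the expected time in a test column is at most $Cm^2$. From the middle tile, the following hold for a constant $c_1>0$.*

*(i) If $|\delta|m\le c_1$, each end is the exit with probability at least $1/3$.*

*(ii) The exit is opposite to the drift with probability at most $\exp(-c|\delta^\sigma|m)$.*

*Proof.* Consider $E_k+(\sigma\alpha,1)\cdot\chi(\omega_{k-1})$. Reflect and translate it to obtain a process $y_k$ with drift $\delta'=|\delta^\sigma|$ that is nonnegative up to the exit time $\tau$. We can arrange that $y_\tau\in[0,C]$ at the end opposite to the drift and $y_\tau=2mw+O(1)$ at the other end.

By (6), $\mathbb E_k[y_{k+1}^2-y_k^2]\ge c_0$ before exit. Hence $\mathbb E\tau\le Cm^2$.

From the middle tile, $y_0=mw+O(1)$ and $\mathbb Ey_\tau-y_0=\delta'\mathbb E\tau$. So each exit has probability $\frac12+O(\delta'm+1/m)$, which gives (i). By Hoeffding's lemma, $\exp(-c\delta'y_k)$ is a supermartingale for small $c$. Optional stopping gives (ii). ∎

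*Operating squares.* An operating square with prices $\nu$ consists of $(2m+1)\times(2m+1)$ tiles. Use local coordinates in $[0,V)^2$, where $V=(2m+1)w$. For constants $\beta$ and $x_0$, set
$$u(x)=\begin{cases}\beta/(x_0+\lfloor x\rfloor),&\lfloor x\rfloor<V/2,\\-\beta/(x_0+V-\lfloor x\rfloor),&\text{otherwise.}\end{cases}$$
The action is $a_\nu(\omega_k)+(u(X_k),-u(E_k),0)$. In the top row of tiles, its second component is raised to $e_{\max}-t_\nu$. The battery level then strictly decreases in that row, so the state cannot leave through the top. We take $x_0\ge2\beta/u_0$, so that all these actions lie in $\mathcal A$.

**Lemma 5.** *There are constants $\beta$, $x_0$ and $\gamma\ge1$ such that the duration $\tau$ of a stay in the square satisfies the following, with $\Delta=|\delta_P(\nu)|+1/m$.*

*(i) From any start, $\mathbb E\tau\le Cm^\gamma$.*

*(ii) From any start, $\mathbb E\sum_{k<\tau}R_k\le C\Delta^2\,\mathbb E\tau+C\ln m$.*

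*(iii) From the middle tile of the top row, $\mathbb E\tau\ge c\Delta^{-12}$.*

*Proof.* Use (5) with the prices $\nu$ of the square. For a given side, let $y_k$ be $x_0$ plus the signed distance of $Y_k$ from that side, counted positive inward. Let $b=w+2\sup|\chi|+1$. This bounds the increments of $y_k$ and does not depend on $\beta$ or $x_0$. Take $x_0\ge4b$. Before exit, $y_k\ge x_0-b\ge3b$ and
$$y_{k+1}-y_k=\pm(\eta_{k,i}+\delta_i)+p_k+\zeta_k.$$
Here $i$ is the relevant coordinate, and $p_k$ is the $\mathcal F_k$-measurable push away from the side produced by $u$. The term $\zeta_k$ comes from the extra consumption in the top row. It is zero for the left and right sides and nonnegative for the top side. For the bottom side it vanishes when $y_k\le V/4$.

In the half of the square next to the side, the denominator in $u$ differs from $y_k$ by at most $b$. In the other half, $p_k<0$. Hence
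$$p_k\le2\beta/y_k\ \text{ always},\qquad p_k\ge\beta/(2y_k)\ \text{ if }y_k\le V/4.\tag{11}$$

For $j\in\{1,11\}$, let
$$\phi_j(y)=\int_y^\infty\big[x^{-j}-(V/4)^{-j}\big]^+dx.$$
This function is nonincreasing and vanishes for $y\ge V/4$. It satisfies $|\phi_j'|\le y^{-j}$ and, almost everywhere, $0\le\phi_j''\le jy^{-j-1}$. Taylor's formula and (11) give
$$\mathbb E_k\phi_j(y_{k+1})-\phi_j(y_k)\le-|\phi_j'(y_k)|\frac{\beta}{2y_k}+|\delta|y_k^{-j}+C_2y_k^{-j-1},$$
with $C_2$ independent of $\beta$ and $x_0$.

Choose $\beta=4(C_2+2)$. For $y\le V/8$ we have $|\phi_j'(y)|\ge y^{-j}/2$. For $y>V/8$ we have $1/y\le C/m$. Also $|\delta|y^{-j}\le y^{-j-1}+|\delta|^{j+1}$. In both ranges, therefore,
$$\mathbb E_k\phi_j(y_{k+1})-\phi_j(y_k)\le-y_k^{-j-1}+C\Delta^{j+1}.\tag{12}$$

(i) Of the left and right sides, take one for which $\pm\delta_1\le0$. The increment of $y_k$ then has conditional mean at most $2\beta/y_k$ and conditional second moment at least $c_0$. Choose $\gamma'\ge1$ with $c_0(\gamma'+1)/4\ge2\beta+1$. Then choose $x_0$ so large that $(1+b/y)^{-\gamma'-2}\ge1/2$ for $y\ge x_0-b$. Taylor's formula gives
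$$\mathbb E_k\,y_{k+1}^{-\gamma'}-y_k^{-\gamma'}\ge\gamma'y_k^{-\gamma'-2}\Big(\frac{c_0(\gamma'+1)}4-2\beta\Big)\ge cm^{-\gamma'-2}.$$
Since $y_k^{-\gamma'}\le1$ up to exit, optional stopping gives (i) with $\gamma=\gamma'+2$.

(ii) Outside the top row, (4) gives
$$R_k\le C\Big(|\delta|^2+\sum_{\text{sides}}y_k^{-2}\Big).$$
The same bound holds in the top row, where both $R_k$ and the top side's $y_k$ are bounded by constants. Sum (12) with $j=1$ over the four sides and over the stay, and use $0\le\phi_1\le\ln V$.

(iii) The sum of $\phi_{11}(y_k)$ over the left, right and bottom sides starts at zero. At exit, one of these sides has $y_\tau\le x_0+b$, so the sum is at least a positive constant when $m_0$ is large. Now (12) gives $c\le C\Delta^{12}\mathbb E\tau$. ∎

*Blocks.* A block has parameters $(\nu,m,n,\rho)$ with $1\le n\le m$. Put $i_0=8n+1$ and $i_1=i_0+2m+2$. The block occupies tile columns $1,\dots,i_1+1$ and tile rows $-m-3,\dots,m+3$, as follows.

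1. The entrance is the bottom-left tile. Conveyors lead up column $1$ to row $0$, and then right.
2. For $i=1,\dots,4n$, rows $-m,\dots,m$ of column $2i$ form a test column with prices $\nu$. The signs repeat as $+,+,-,-$. The *passing end* is the bottom for odd $i$ and the top for even $i$.
3. For $i<4n$, conveyors lead from the passing end into column $2i+1$, back to row $0$, and right into the next test.
4. From each failing end, conveyors lead straight on to row $\pm(m+3)$. From column $2$ onward these two rows lead right. Column $i_1+1$ leads down to the bottom-right tile, which points out of the block.
5. The operating square occupies columns $i_0+1,\dots,i_1-1$ and rows $-m,\dots,m$. From the passing end of the last test, row $m+1$ leads right to the tile above the middle of the square. That tile points down.
6. The tiles bordering the square lead down its left side, right along its bottom, and up its right side to a gate at $(i_1,m+1)$. From above the gate, row $m+2$ leads left to the middle column, and then down into the square again.

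```
. > > > > > > > > > > > > v
. ^ . . . ^ . . . . v < < v
. ^ . > v ^ . > > > v . G v
. T . T v T . T v O O O ^ v
> T > T > T > T v O O O ^ v
^ T ^ T . T ^ T v O O O ^ v
^ > ^ v . > ^ v > > > > ^ v
^ . . v . . . v . . . . . v
^ > > > > > > > > > > > > >
```
*Fig. 1. A block, drawn for $m=n=1$. T: test column. O: operating square. G: gate. Arrows: conveyors.*

*The circuit.* There is a constant $c_2>0$ such that any family of blocks satisfying
$$\max m\le c_2L,\qquad\sum m^2\le c_2AB\tag{13}$$
can be placed on inner tiles and joined in a cycle.

To see this, let the inner tiles form an $A'\times B'$ array, so that $A'\asymp A$ and $B'\asymp B$. Reserve two columns on the left and one on the right. Sort the blocks by decreasing $m$. Place them side by side on shelves, from the top shelf downward, with bottom rows aligned and one spare row beneath each shelf. Open a new shelf when the next block does not fit.

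A block has width at most $11m$, and height at most $4m$ including the spare row. Every shelf but the last is filled to width at least $A'/2$. Its blocks therefore satisfy $\sum m^2\ge m'A'/22$, where $m'$ is the largest size on the next shelf. The total height is at most
$$4\max m+88\sum m^2/A'\le B'$$
for small $c_2$.

On a shelf, each exit feeds the next entrance. At the end of a shelf, conveyors return along the spare row and descend the inner reserved column to the next shelf's entrance. After the last shelf, they climb the outer reserved column and return to the first entrance. These paths are disjoint and have total length $O(\sum m)$.

Unused inner tiles point along shortest paths to used tiles. Tiles below or above the inner rows point up or down, respectively. The remaining outer tiles point horizontally inward. All requested actions are feasible, so this defines a stationary policy without outages.

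*Tours.* A *tour* runs from one arrival at the first entrance to the next. From any state, the expected time until the next tour begins is bounded by a finite number $T_1$, which depends on the policy.

Suppose that, given the past, each tour has expected loss at most $\Gamma_0$ times its expected length. Since $R_k\ge0$, summing over the tours that begin by time $T$ gives
$$\sum_{k\le T}\mathbb ER_k\le CT_1+\Gamma_0(T+T_1).$$
Hence $G^\pi(P)\le\Gamma_0$, and it suffices to estimate one tour.

A *lap* is a stay in an operating square together with the following trip through the gate. It ends when the state re-enters the square or reaches column $i_1+1$. The trip takes $O(m)$ expected slots.

Fix $P$. Call a block *matched* if $|\delta_P(\nu)|m\le c_1$, *good* if $|\delta_P(\nu)|m\le C_3$, and *bad* otherwise. For a large constant $C_3\ge c_1$, the following hold.

- **(F1)** All tests of a matched block are passed with probability at least $3^{-4n}\ge e^{-5n}$. For a bad block, this probability is at most $e^{-(\gamma+13)n}$. Indeed, by (10), one test in each group of four demands an exit against a drift of size at least $\alpha C_3/m$, and Lemma 4 applies.
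- **(F2)** Once the tests are passed, the expected number of laps lies between $c/\rho$ and $1/\rho$. Each lap has expected length at most $Cm^\gamma$.
- **(F3)** In a good block, each lap has expected length at least $cm^{12}$, and expected loss at most $Cm^{-2}$ times its expected length. This follows from Lemma 5, whose lower bound on $\mathbb E\tau$ absorbs the additive loss $O(m)$.
- **(F4)** The expected time in a tour outside laps is at most $C\sum_{\text{blocks}}nm^2$.

### Proof of Proposition 3

Let $c_3$ be a small constant. For each power of two $m\ge m_0$, choose a maximal $(c_3/m)$-separated subset of $\{\nu_i:c_3W_i\ge m\}$. Create one block of size $m$ for each chosen point.

There are at most $Cm^2$ blocks of size $m$. Moreover, $\max m\le c_3L$ and $\sum m^2\le\frac43c_3^2\sum_iW_i^2$, so (13) holds. Set
$$n=m,\qquad\rho=e^{-12m}/T_0,\qquad T_0=\sum_{\text{blocks}}m^3.$$
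If there are no blocks, always request $(0,0,0)$.

Fix $P$ and write $\Gamma=\Gamma(\nu(P))$. If $c_3\Gamma^{-1/2}<m_0$, then $G^\pi(P)\le D_{\max}\le C\Gamma$.

Otherwise, let $m_*$ be the largest power of two not exceeding $c_3\Gamma^{-1/2}$. An index $i$ attaining the minimum in $\Gamma$ satisfies $c_3W_i\ge m_*$ and $|\nu(P)-\nu_i|\le c_3/m_*$. So some block of size $m_*$ has prices within $2c_3/m_*$ of $\nu(P)$. By Lemma 1, this block is matched if $c_3$ is small. By (F1) and (F2), the expected length of a tour is at least
$$cT_0e^{7m_*}.\tag{14}$$

We split the expected loss of a tour into four parts, using $R_k\le C$ for the last three.

1. Laps in good blocks with $m\ge m_*$ contribute at most $Cm_*^{-2}$ times the expected tour length, by (F3).
2. Laps in blocks with $m\le m_*/2$ contribute at most $\sum_{m\le m_*/2}Cm^{\gamma+2}T_0e^{12m}\le CT_0m_*^{\gamma+2}e^{6m_*}$, by (F2).
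3. Laps in bad blocks contribute at most $\sum_mCm^{\gamma+2}T_0e^{12m-13m}\le CT_0$, by (F1) and (F2).
4. The time outside laps contributes at most $CT_0$, by (F4).

The sums run over powers of two. By (14), parts 2–4 are also at most $Cm_*^{-2}$ times the expected tour length. Hence $G^\pi(P)\le Cm_*^{-2}\le C\Gamma$. ∎

### Proof of Proposition 4

Suppose a stationary policy has $\sup_PG^\pi(P)=\varepsilon^2$, and take the list from Proposition 1. Every $\nu\in\Lambda$ is within $C\varepsilon$ of some $\nu_i$ with $W_i\ge c/\varepsilon$. Since $W_i\le L$, we get $\varepsilon\ge c/L$. By (1), at most $CAB\varepsilon^2$ entries have $W_i\ge c/\varepsilon$. Thus $N(C'\varepsilon)\le AB(C'\varepsilon)^2$ for a large constant $C'$, and $\varepsilon_*\le C'\varepsilon$. This proves the lower bound.

For the upper bound, let $\varepsilon=\max\{1/L,2\varepsilon_*\}$, so that $N(\varepsilon)\le AB\varepsilon^2$. Put $m=\lfloor c_4/\varepsilon\rfloor$ for a small constant $c_4$. If $m<m_0$, the policy that always requests $(0,0,0)$ has gap at most $C\varepsilon^2$.

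Otherwise, create one block of size $m$ for each centre of a minimal $\varepsilon$-cover of $\Lambda$, with
$$n=\lceil\ln m\rceil,\qquad\rho=1.$$
This policy is deterministic and has $N(\varepsilon)\le Cm^2$ blocks. For small $c_4$, condition (13) holds, and by Lemma 1 every $P$ has a matched block.

By (F1) and (F3), the expected tour length is at least $ce^{-5n}m^{12}\ge c'm^7$. By (F4), the expected time outside laps is at most $Cm^5$. By (F1) and (F2), laps in bad blocks take expected time at most
$$Cm^2e^{-\gamma n}m^\gamma\le Cm^2.$$
Laps in good blocks are covered by (F3). The expected loss of a tour is therefore at most $Cm^{-2}$ times its expected length, and
$$\sup_PG^\pi(P)\le C\varepsilon^2\le C\big(A^{-2}+B^{-2}+\varepsilon_*^2\big).\qquad∎$$
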